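# The Optimal Worst-Case Mixing Time of Markov Chain GANs with Data-Independent Proposals

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov Chain GAN solves a Bayesian inverse problem by building a generator for the prior offline and running a Markov chain in its latent space online. We determine how fast the best generator can make this chain in the worst case, for bounded priors, additive Gaussian noise, and proposals that do not depend on the data. The governing quantity is an effective dimension $d$, a tail bound for the squared posterior error of the noise-free observations in units of the noise. At fixed accuracy, $d$ is at most a constant times the number of sensors, at every noise level.

For every forward model and every sensor configuration known offline, we construct an accurate generator for which the preconditioned Crank–Nicolson chain yields a nearly independent posterior sample, on average over the data, every $e^{d/2+O(\sqrt d)}$ steps. This holds up to a factor polynomial in the dimensions and in the logarithm of the signal-to-noise ratio. The generator may have exponential size. Conversely, there are problems on which every accurate generator, of any size and latent dimension, needs $e^{d/2-O(\sqrt d)}$ steps in stationarity. The lower bound is unconditional, and it extends to gradient-based samplers that move the predicted observations in bounded steps. Two test cases show that building the generator without knowing the sensors, or forcing it to satisfy the model constraints exactly, can turn a polynomial cost into a superpolynomial one.

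## 1. Introduction

Bayesian inversion provides estimates together with their uncertainty, at the price of sampling from a posterior distribution. The cost of Markov chain Monte Carlo (MCMC) sampling is the cost of one step times the number of steps per independent sample. For nonlinear partial differential equations (PDEs) and precise data, both factors are large.

Mücke, Sanderse, Bohté and Oosterlee [1], building on [2], address the first factor with the Markov Chain GAN (MCGAN). A generator is trained offline to produce parameters together with the corresponding states. The online chain runs in the latent space and never solves the PDE. The effect of the generator's error on the posterior is analyzed in [1], following [3], and more recently by Hosseini and Huang [4].

Much less is known about the second factor. Many generators represent the same prior, and they lead to different latent chains. Experiments suggest that a learned latent space can improve mixing [4]. This raises the question of how much an ideal offline stage could achieve.

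Existing mixing results fix the parametrization. They include dimension-independent spectral gaps, with constants depending on the likelihood [5], polynomial bounds for particular PDEs [6], and exponential lower bounds for chains with a cold start [7]. A lower bound of this type does not exclude a better generator. The hardness theorem of Gupta et al. [8] covers all efficient algorithms, but it rests on a cryptographic assumption and does not allow unlimited precomputation. The general-purpose benchmark is importance sampling from the prior, whose cost is roughly the exponential of the information gain [9]. For continuous priors this cost diverges as the noise vanishes.

In this paper, we optimize over the generator and count generator evaluations. For proposals that do not depend on the data, we show that the optimal worst-case cost per independent sample is
$$e^{d/2\pm O(\sqrt d)}$$
up to polynomial factors, where $d$ is the effective dimension of Section 2.3. The upper bound needs no smoothness, identifiability or unimodality, and it is attained by a standard sampler. The lower bound holds for all accurate generators at once. To our knowledge, neither bound has been published before.

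The paper is organized as follows. Section 2 fixes the setting. Section 3 describes the construction and states the two bounds. Section 4 treats two test cases, and Section 5 concludes. All proofs are in the appendices.

## 2. Notation, Problem Setting, and Preliminaries

We write $\gamma$ for the standard Gaussian measure on the latent space $\mathbb R^{N_z}$, $\varphi$ for the standard Gaussian density on $\mathbb R^{N_y}$, and TV for total variation distance. The letters $C,c$ denote positive universal constants, which may change from line to line.

### 2.1. Problem Setting

The vector $u\in\mathbb R^{N_u}$ collects state and parameters. Its prior $\mu$ therefore contains the forward model. Let $h:\mathbb R^{N_u}\to\mathbb R^{N_y}$ be a measurable observation operator and $\sigma>0$ the noise level. We express the data in units of the noise:
$$y=x(u)+\xi,\qquad x(u)=h(u)/\sigma,\qquad \xi\sim\mathcal N(0,I).$$
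The density of $y$ is $p$, and the posterior is $\mu^y$. If $u'$ is drawn from $\mu^y$, independently of $u$ given $y$, we call $(y,u,u')$ a *replica triple*. Its law is
$$\mu(du)\,\mu(du')\,\frac{\varphi(y-x(u))\,\varphi(y-x(u'))}{p(y)}\,dy. \tag{1}$$

Distances are measured by $\rho(u,v)=|u-v|+|x(u)-x(v)|$. We assume that $\mu$ is carried by a Borel set $E$ of $\rho$-diameter at most $R$, with $R\ge2$. For small noise, $R$ is of order $1/\sigma$. We write $W$ for the Wasserstein-1 distance with cost $\min\{1,\rho\}$. On pairs, the cost is the sum of the two $\rho$-distances, again truncated at 1.

### 2.2. Generators and Latent Space Chains

A generator is a measurable map $G:\mathbb R^{N_z}\to\mathbb R^{N_u}$. It is *$\varepsilon$-accurate* if $Z\sim\gamma$ and $u\sim\mu$ can be coupled so that $\mathbb E\min\{1,\rho(G(Z),u)\}\le\varepsilon$. The latent posterior is
$$\pi^y(dz)\propto\varphi\big(y-x(G(z))\big)\,\gamma(dz).$$

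The preconditioned Crank–Nicolson (pCN) chain [10] with step size $\beta$ proposes $z'\sim\mathcal N(\sqrt{1-\beta^2}\,z,\beta^2I)$. It accepts with probability equal to the likelihood ratio, truncated at 1. Each step costs one generator evaluation.

**Definition 1.** A family of $\pi^y$-reversible kernels $P_y$ is *blind* if there is a Markov kernel $Q$, not depending on $y$, such that $P_y(z,B)\le Q(z,B)$ whenever $z\notin B$.

Every Metropolis–Hastings chain with a data-independent proposal is blind. This includes pCN, random walk Metropolis, and arbitrary nonlocal proposals designed offline.

**Definition 2.** Draw $y\sim p$ and $Z_0\sim\pi^y$, and run the chain. The *sampling error* after $T$ steps is
$$\operatorname{err}(T)=\mathbb E\,W\Big(\operatorname{Law}\big(G(Z_0),G(Z_T)\mid y\big),\ \mu^y\otimes\mu^y\Big).$$

A small error means that outputs $T$ steps apart behave like independent draws from the true posterior.

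### 2.3. Effective Dimension

Let $\bar x(y)=\mathbb E[x(u)\mid y]$ and $V=|x(u)-\bar x(y)|^2$. We call $d\ge1$ an *effective dimension at level $\delta$* if
$$\mathbb E(V-d)_+\le\delta. \tag{2}$$

For orientation, consider a linear Gaussian problem with signal-to-noise eigenvalues $\lambda_j$. Then $V$ concentrates around $\sum_j\lambda_j/(1+\lambda_j)$, the usual effective dimension [11]. The information gain $\frac12\sum_j\log(1+\lambda_j)$ is at least half of this number and can be arbitrarily larger.

In general, $x(u)-\bar x(y)=\mathbb E[x(u)-x(u')\mid u,y]$. For any estimator $\hat x(y)$, convexity therefore gives
$$\mathbb E(V-d)_+\le\mathbb E\big(|x(u)-x(u')|^2-d\big)_+\le\mathbb E\big(4|\hat x(y)-x(u)|^2-d\big)_+ .$$
Take $\hat x(y)=y$, and use $t_+\le16e^{t/16}$ and $\mathbb Ee^{|\xi|^2/4}=2^{N_y/2}$. This shows that
$$d=6N_y+16\log(16/\delta) \tag{3}$$
satisfies (2) for every prior, forward model and noise level.

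### 2.4. Alternative Methods

*Posterior transport maps* [12] also reparametrize the problem, but they are fitted after the data have arrived. *Amortized inference* [13] passes the data to a network as an input. Our lower bounds apply to neither approach. They concern the MCGAN design, in which the generator represents the prior and the data enter through the likelihood.

## 3. Optimal Markov Chain GANs

### 3.1. Proposed Construction

We start from the following proposal, which is the data augmentation kernel of [14]. Given $u$, simulate a synthetic data set from $u$, and draw $u'$ from the posterior of that data set. The real data play no role, so this proposal can be tabulated offline. We then build it into the generator, so that ordinary pCN steps carry it out.

**Offline stage.**

1. Discretize the prior and the law of $(u,u')$. This gives a graph whose vertices are states.
2. Route the edges of the graph along disjoint paths in a discrete cube $\{\pm1\}^{N_z}$.
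3. Let $G(z)$ be the state attached to the sign pattern of $z$.

**Online stage.**

1. For the burn-in, draw a standard Brownian bridge $(Y_s)$ from $Y_0=0$ to $Y_1=y$, and draw $Z\sim\gamma$. Set $s_1=R^{-2}$ and $s_{j+1}=\min\{1,s_j(1+\frac1{4(d+1)})\}$, stopping when $s_B=1$. For $j=1,\dots,B$, run pCN for the data $Y_{s_j}/\sqrt{s_j}$ at noise level $\sigma/\sqrt{s_j}$.
2. Continue with pCN for the data $y$.

### 3.2. Realization in the Latent Space

The routing step applies to more general moves than a single jump from $u$ to $u'$.

**Definition 3.** An *$(r,\Lambda,\delta)$-path* in $E$ consists of random elements $y$ and $U_0,\dots,U_r\in E$, an event $\mathcal G$ of probability at least $1-\delta$, and a probability measure $J$ on $E\times E$. We require that $(y,U_0,U_r)$ is a replica triple and that, for $1\le j\le r$,
$$\mathbb P(U_{j-1}\in du,\,U_j\in du',\,y\in dy,\,\mathcal G)\le\Lambda\,J(du,du')\min\{\varphi(y-x(u)),\varphi(y-x(u'))\}\,dy. \tag{4}$$

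**Theorem 1.** *Suppose that an $(r,\Lambda,\delta)$-path in $E$ exists, with $r,\Lambda\ge1$ and $0<\delta\le1/2$. Then there are a $2\delta$-accurate generator with values in $E$ and latent dimension*
$$N_z\le C(N_u+N_y)\log(R\Lambda r/\delta),$$
*and a step size $\beta$, such that pCN satisfies $\operatorname{err}(T)\le C\delta$ for all $T\ge\Lambda\,(rN_z/\delta)^C$.*

The proof is given in Appendix A. The linear dependence on $\Lambda$ is what preserves the sharp exponent below.

### 3.3. Upper Bound for Every Inverse Problem

**Theorem 2.** *In the setting of Section 2.1, let $0<\delta\le1/8$ and let $d$ satisfy (2). Put*
$$K=\frac{(N_u+N_y+d)\log R}{\delta},\qquad T_0=\Big\lceil K^C\exp\Big(\frac d2+\sqrt{2(d+1)\log(1/\delta)}\Big)\Big\rceil .$$

*(i) There are a $C\delta$-accurate generator with values in $E$ and $N_z\le K^C$, and a step size, such that pCN satisfies $\operatorname{err}(T)\le C\delta$ for all $T\ge T_0$. Both may depend on $\mu,h,\sigma$, but not on $y$.*

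*(ii) Suppose that (2) also holds at all noise levels larger than $\sigma$. Then they can be chosen so that, in addition, the burn-in with $T_0$ steps in each of its $B\le Cd\log R$ stages ends at a point $Z$ with*
$$\mathbb E\,W\big(\operatorname{Law}(G(Z)\mid y),\mu^y\big)\le CB\delta^{1/3}.$$

The proof is given in Appendix B. The choice (3) satisfies the assumptions of both parts. For a fixed bounded prior and a fixed bounded observation operator, the cost at fixed accuracy is thus polylogarithmic in $1/\sigma$, however many modes the posterior has.

**Remark.** The generator has a constant value $u_v$ on each orthant $v\in\{\pm1\}^{N_z}$. It agrees with the ReLU network
$$z\mapsto\sum_vu_v\min\{1,\eta^{-1}(\min\nolimits_lv_lz_l)_+\}$$
whenever all $|z_l|\ge\eta$. For a given number of steps, the error bounds carry over to this network when $\eta$ is small enough. Its size is exponential in $N_z$, and we do not claim that training would find it.

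### 3.4. Lower Bound for Every Generator

**Theorem 3.** *For every sufficiently large integer $d$ there is a prior on the sphere of radius $\sqrt d$, with $N_u=N_y=d^4$, $h(u)=u$ and $\sigma=1$, such that*
$$\mathbb E(V-d-3)_+\le e^{-d/40},$$
*and such that the following holds for every $\frac1{10}$-accurate generator of any latent dimension.*

*(i) Every blind chain has $\operatorname{err}(T)\ge1/2$ for $T\le d^{-4}\exp\big(\tfrac12(\sqrt d-5)^2\big)$.*

*(ii) Let $0\le a\le\sqrt d-5$. Let $Z_0,\dots,Z_T$ be any process, depending on $y$ in any way, such that each $Z_t$ has conditional law $\pi^y$. Suppose that $\max_{t<T}|G(Z_{t+1})-G(Z_t)|\le a$ with probability at least $9/10$. Then $\operatorname{err}(T)\ge1/2$ for $T\le d^{-4}\exp\big(\tfrac12(\sqrt d-5-a)^2\big)$.*

The proof is given in Appendix C.

For these problems and a fixed small $\delta$, the number $d+3$ is an effective dimension, and $K$ is polynomial in $d$. Theorems 2 and 3 therefore match up to a factor $e^{O(\sqrt d)}$.

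Part (ii) applies, for example, to Langevin dynamics and exact Hamiltonian dynamics on a time grid fine enough to meet the step bound. It does not cover gradient-based proposals that move the predicted observations by about $\sqrt d$ or more in one step.

## 4. Results for Two Test Cases

The generator of Theorem 2 is built for known sensors, and the lower bound allows generators that occasionally produce inadmissible states. We now show that both features can change the cost drastically.

### 4.1. Sensors Chosen after the Offline Stage

Consider a two-phase medium, with $\mu$ uniform on $\{\pm1\}^n$. Let $h(u)=Au$, where $A$ is an $N_y\times n$ matrix of independent standard Gaussians.

**Theorem 4.** *Let $\sigma\le1$ and $2^n\ge20(11\sqrt n/\sigma)^{N_y}$. Suppose that $G$ and the kernel $Q$ of a blind chain are fixed before $A$ is drawn. Suppose also that*
$$\mathbb E\min\{1,\sqrt{N_y}\,|G(Z)-u|/\sigma\}\le1/20$$
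*for some coupling of $Z\sim\gamma$ and $u\sim\mu$. Then $\mathbb E_A\operatorname{err}(T)\ge1/2$ for all $T\le\frac14(8\sigma)^{-N_y}$.*

The proof is given in Appendix D. With one sensor and $\sigma=2^{-n/2}$, the cost is exponential in $n$. If $A$ is known offline, Theorem 2 and (3) give a cost polynomial in $n$ for typical $A$. Isolation of typical solutions is known for related binary models [15]. Theorem 4 shows that no accurate generator chosen in advance removes this obstacle.

### 4.2. Generators with Hard Constraints

It is suggested in [1] that physical knowledge could be built into the architecture. Imposing constraints exactly can, however, slow down the chain. Let $h(u)=u$ and $\sigma=1$, and let $\mu$ be uniform on
$$S=\Big\{u\in\{\pm1\}^n:\ \big|\textstyle\sum_lu_l\big|\ge\sqrt n\Big\}.$$

**Theorem 5.** *There is a constant $\varepsilon_0>0$ such that the following holds for all large $n$.*

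*(i) For every $\varepsilon_0$-accurate generator with values in $S$, every blind chain has $\operatorname{err}(T)\ge\varepsilon_0$ for $T\le\varepsilon_0e^{\sqrt n/2}$.*

*(ii) For every $0<\delta\le1/4$ there is a $4\delta$-accurate generator with values in $\{\pm1\}^n$ for which pCN, with a suitable step size, has $\operatorname{err}(T)\le C\delta$ for $T\ge(n/\delta)^C$.*

The proof is given in Appendix E.

### 4.3. Summary of Results

The table lists steps per independent sample at fixed small accuracy. Upper bounds are for pCN, and lower bounds are for all blind chains.

| Problem | Generator | Cost |
|---|---|---|
| Any bounded problem | built for the sensors | at most $K^Ce^{d/2+O(\sqrt d)}$ |
| Theorem 3 | any | at least $e^{d/2-O(\sqrt d)}$ |
| Section 4.1 | built without the sensors | at least $\frac14(8\sigma)^{-N_y}$ |
| Section 4.2 | constraint always satisfied | at least $\varepsilon_0e^{\sqrt n/2}$ |
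| Section 4.2 | constraint rarely violated | polynomial in $n$ |

## 5. Conclusion

For data-independent proposals, the worst-case mixing time of an optimally designed MCGAN is $e^{d/2}$ to leading exponential order. Nonlinearity and multimodality affect the upper bound only through $d$, and the noise level contributes an additional polylogarithmic factor. No increase in network size or latent dimension improves the exponent.

Particular problems can be much easier than the worst case, as Theorem 5(ii) shows. Two questions remain open. The first is for which PDEs a fast generator of moderate size exists and can be learned. The second is whether gradient-based proposals with large jumps can beat the exponent.

## Appendix A. Proof of Theorem 1

We use Beneš's theorem [16]: every permutation of $\{\pm1\}^q$ is a product of $2q-1$ permutations, each of which changes at most one coordinate of any point. We also borrow random intermediate points from [17], the comparison of flows from [18], and the use of entropy increments to control Hellinger distances from [19].

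**Step 1: discretization.** Put $\delta_1=\delta/(4\Lambda r)$. Partition $E$ into $N\le(CR/\delta_1)^{N_u+N_y}$ Borel sets $E_i$ of $\rho$-diameter at most $\delta_1$. Choose $u_i\in E_i$, and write
$$x_i=x(u_i),\qquad\varphi_i(y)=\varphi(y-x_i),\qquad\mu_i=\mu(E_i).$$
Let $I_j$ be the index of the cell containing $U_j$. We have
$$\log\frac{\varphi(y-x)}{\varphi_i(y)}=\langle y-x,x-x_i\rangle+\tfrac12|x-x_i|^2 .$$
For $x=x(U_j)$ and $i=I_j$, (4) shows that the inner product exceeds $1/2$ on a part of $\mathcal G$ of probability at most $\Lambda e^{-1/(8\delta_1^2)}\le\delta/(4r)$. Remove these $r+1$ events from $\mathcal G$. Then $\mathbb P(\mathcal G)\ge1-2\delta$, and
$$\mathbb P(I_{j-1}=i,\,I_j=i',\,y\in dy,\,\mathcal G)\le6\Lambda J_{ii'}\min\{\varphi_i,\varphi_{i'}\}\,dy, \tag{A.1}$$
where $J_{ii'}=\frac12\big(J(E_i\times E_{i'})+J(E_{i'}\times E_i)\big)$. Put $J_i=\sum_{i'}J_{ii'}$.

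**Step 2: encoding the moves as a permutation.** Let $n$ be minimal with $2^n\ge2N/\delta$. Choose positive integers $n_i$ with sum $2^n$ and
$$n_i\ge2^n\big((1-\delta)\mu_i+\tfrac\delta2J_i\big).$$
Let $\ell:\{\pm1\}^n\to\{1,\dots,N\}$ take the value $i$ exactly $n_i$ times. For $\ell(a)=i$ and $\ell(a')=i'$, set
$$M_{aa'}=\big\lceil\delta4^nJ_{ii'}/(n_in_{i'})\big\rceil .$$
This matrix is symmetric, with row sums at most $\delta4^nJ_i/n_i+2^n\le3\cdot2^n$.

Let $\Omega=\{\pm1\}^n\times\{\pm1\}^{n+2}$. The points $(a,b)$ with a given $a$ form *block* $a$, and we put $\ell(a,b)=\ell(a)$. For each unordered pair $a\ne a'$, match $M_{aa'}$ unused points of block $a$ with unused points of block $a'$. Leave all other points fixed. This defines an involution $\iota$ of $\Omega$. It maps at least $M_{aa'}$ points of block $a$ into block $a'$, also when $a=a'$.

Given the $I_j$, choose $A_j$ uniformly in $\ell^{-1}(I_j)$, independently. Choose $\omega_j$ uniformly among the points of block $A_{j-1}$ that $\iota$ maps into block $A_j$. Such points exist almost surely on $\mathcal G$. By (A.1),
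$$\mathbb P(\omega_j=\omega,\,y\in dy,\,\mathcal G)\le\frac{24\Lambda}{\delta|\Omega|}\min\{\varphi_{\ell(\omega)},\varphi_{\ell(\iota\omega)}\}\,dy. \tag{A.2}$$

**Step 3: the generator.** Let $L$ be the least power of two with $L\ge4n+4$. By Beneš's theorem there are permutations $\theta_0=\mathrm{id},\theta_1,\dots,\theta_{L-1}=\iota$ of $\Omega$ such that $\theta_s\omega$ and $\theta_{s+1}\omega$ differ in at most one coordinate. Let $g_0,\dots,g_{L-1}$ be a cyclic Gray code. That is, it lists $\{\pm1\}^{\log_2L}$ so that cyclically consecutive terms differ in one coordinate.

Put $k=N_z=2n+2+\log_2L$. Each $v\in\{\pm1\}^k$ is uniquely of the form $(\theta_s\omega,g_s)$. We give it the label $\ell(\omega)$ and write $\varphi_v=\varphi_{\ell(\omega)}$. The $L$ vertices with a given $\omega$ form the *wire* of $\omega$. Define $G(z)=u_i$ when $\operatorname{sign}z$ has label $i$.

Under $\gamma$, the label has law $(n_i2^{-n})_i$, which is within $\delta$ of $(\mu_i)_i$ in TV. Hence $G$ is $2\delta$-accurate.

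**Step 4: a walk on the cube.** Start at a uniform vertex of the wire of $(A_0,b_0)$, with $b_0$ uniform, and follow this wire back to $s=0$. For $j=1,\dots,r$, proceed as follows.

1. Change the $b$-coordinates, one at a time, into those of $\omega_j$.
2. Follow the wire of $\omega_j$ to $(\iota\omega_j,g_{L-1})$.
3. Step to $(\iota\omega_j,g_0)$.
4. Change the $b$-coordinates, one at a time, into a fresh uniform vector $b_j$.

Finally, follow the wire of $(A_r,b_r)$ to a uniform vertex. Allowing steps that do not move, we give each part a deterministic length. This yields a walk $(v_t)$ of length at most $Crk$ whose steps change at most two coordinates.

Only the steps of type 3 can change the label, and (A.2) applies to them directly. For the other steps, consider the bound $24\Lambda\,\varphi_{\ell(\omega)}/(\delta|\Omega|)$, which holds for both $\omega_j$ and $\iota\omega_j$. It is preserved when some $b$-coordinates are replaced by independent uniform ones. It also transfers along wires, since each $\theta_s$ is a bijection. Thus every step satisfies
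$$\mathbb P(v_t=v,\,v_{t+1}=v',\,y\in dy,\,\mathcal G)\le\Lambda_12^{-k}\min\{\varphi_v,\varphi_{v'}\}\,dy,\qquad\Lambda_1=24L\Lambda/\delta. \tag{A.3}$$
The two endpoints are defined also outside $\mathcal G$. Given $(y,I_0,I_r)$, they are independent and uniform among the vertices with labels $I_0$ and $I_r$.

**Step 5: a walk in the latent space.** Let $Q$ be the pCN proposal with $\beta=\delta/(10k^2)$, and put $M=\lceil40k/(\delta\beta)\rceil$. Let $H,H'$ be independent vectors of absolute values of standard Gaussians, independent of everything else.

Start at the point $Z$ with signs $v_0$ and magnitudes $H$. Carry out each cube step by multiplying the coordinates to be flipped by the factors
$$1,\ \tfrac{M-1}M,\ \dots,\ \tfrac1M,\ -\tfrac1M,\ \dots,\ -1.$$
At the end, treat each coordinate $l$ in turn. Shrink its magnitude in the same way to $H_l/M$, replace it by $H_l'/M$, and expand it to $H_l'$. Call the final point $Z'$.

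Add to $\mathcal G$ the requirement that all $H_l,H_l'$ lie in $[\delta/k,k/\delta]$. This fails with probability at most $4\delta$. On $\mathcal G$, each point $z$ of the walk has at most two coordinates of magnitude below $\delta/k$. Hence $Q(z,\cdot)$ gives mass at least $1/5$ to the orthant of $z$.

Consecutive points $z,z^+$ satisfy $|z-z^+|\le4k/(\delta M)\le\beta/10$, so their proposal laws are within $1/20$ in TV. The measure $\min\{Q(z,\cdot),Q(z^+,\cdot)\}$, restricted to the orthant of $z$, therefore has mass at least $1/10$. Between $z$ and $z^+$, insert a point $w$ drawn from its normalization.

Define the measure
$$F(dz,dw,dy)=\gamma(dz)\,Q(z,dw)\min\{\varphi_{\operatorname{sign}z},\varphi_{\operatorname{sign}w}\}\,dy .$$
We claim that, on $\mathcal G$, the laws of $(z,w,y)$ and $(z^+,w,y)$ are both bounded by
$$\Lambda_2F,\qquad\Lambda_2=10k^2M^2\Lambda_1. \tag{A.4}$$
This follows from (A.3) and three observations. Scaling a half-Gaussian by a factor in $[1/M,1]$ increases its density by at most a factor $M$. A vertex has at most $k^2$ vertices within Hamming distance two. Finally, the conditional law of $w$ is bounded by both $10Q(z,\cdot)$ and $10Q(z^+,\cdot)$, and its sign pattern is an endpoint of the current cube step.

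**Step 6: mixing.** Consider the *generated run*, in which $Z_0\sim\gamma$, $y=x(G(Z_0))+\xi$, and $(Z_t)$ is the pCN chain for $y$. This run is stationary. Counting accepted moves shows that the law of $(Z_t,Z_{t+1},y)$ dominates $F$.

Let $I$ be the label of $Z_0$, and define the unit vectors
$$\Psi_t(z,y)=\Big(\sqrt{\mathbb P(I=i\mid Z_t=z,\,y)}\Big)_{i\le N}.$$
Write $\mathcal I$ for conditional mutual information. By the Markov property, and since relative entropy dominates squared Hellinger distance,
$$\mathcal I(I;Z_t\mid y)-\mathcal I(I;Z_{t+1}\mid y)=\mathcal I(I;Z_t\mid Z_{t+1},y)\ge\int|\Psi_t(z,y)-\Psi_{t+1}(w,y)|^2\,dF .$$
The left sides sum to at most $\log N\le k$. Fix $t<T$ for which the integral is at most $k/T$.

Along the walk of Step 5, evaluate $\Psi_t$ at the original points and $\Psi_{t+1}$ at the inserted points. The triangle inequality, Cauchy–Schwarz and (A.4) give
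$$\mathbb E|\Psi_t(Z,y)-\Psi_t(Z',y)|\le C\delta+CrkM\sqrt{\Lambda_2k/T}\le C\delta \tag{A.5}$$
once $T\ge\Lambda(rk/\delta)^C$.

The law of $(y,I_0)$ is within $2\delta$ in TV of the law of $(y,I)$ in the generated run. Adding a second, conditionally independent label multiplies this distance by at most three. Given their labels, $Z$ and $Z'$ are independent draws from $\gamma$ conditioned on those labels. So (A.5) also holds when $y$ comes from the generated run and $Z,Z'$ are independent draws from $\pi^y$.

For probability vectors, $\mathrm{TV}(q,q')\le|\sqrt q-\sqrt{q'}|$. Averaging over $Z'$ shows that $(y,I,Z_t)$ is within $C\delta$ in TV of the law under which $I$ and $Z_t$ are independent given $y$. Further steps of the chain cannot increase this distance. Hence, in the generated run,
$$\mathbb E\,\mathrm{TV}\big(\operatorname{Law}(Z_T\mid I,y),\pi^y\big)\le C\delta. \tag{A.6}$$

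Replacing the generated law of $y$ by $p$ costs at most $2\delta$. Thus $y$, together with the labels of $Z_0$ and $Z_T$, is within $C\delta$ of $(y,I_0,I_r)$ in TV. Since the cells have diameter at most $\delta$, we conclude that $\operatorname{err}(T)\le C\delta$. ∎

## Appendix B. Proof of Theorem 2

Let $\nu(dy)=e^{f(y)}\varphi(y-x)\,dy$ be a probability measure, with $f$ smooth. We use two standard inequalities.

- The logarithmic Sobolev inequality [20] states that $\int f\,d\nu\le\frac12\int|\nabla f|^2d\nu$.
- If $f$ is concave, the transport inequality [21] states that $W_2(\nu,\nu')^2\le2\,\mathrm{KL}(\nu'\|\nu)$ for every probability measure $\nu'$.

**Part (i).** Let $J$ be the law of $(u,u')$ in a replica triple. Fix $(u,u')$, write $x=x(u)$ and $x'=x(u')$, and let $\nu$ be the conditional law of $y$. By (1), $\nu$ has the form above, with
$$f(y)=\langle y,x'\rangle-\log\int e^{\langle y,x(v)\rangle-|x(v)|^2/2}\mu(dv)+\text{const}.$$
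This function is concave, and $\nabla f(y)=x'-\bar x(y)$.

Put $D=\int|\nabla f|^2d\nu$. Then $D$ is the conditional expectation, given $(u,u')$, of a variable distributed as $V$. By Jensen's inequality, Markov's inequality and (2), we have $D\le d+1$ with probability at least $1-\delta$.

For such a pair, let
$$A=\{f>\lambda\},\qquad\lambda=\frac{d+1}2+\sqrt{2(d+1)\log(1/\delta)}.$$
We bound $\nu(A)$ by a transport argument for concave functions, in the spirit of [22]. Suppose that $\nu(A)\ge\delta$. Couple $X\sim\nu$ and $X'\sim\nu(\cdot\mid A)$ optimally for $W_2$. Concavity and the two inequalities give
$$\lambda<\mathbb Ef(X')\le\mathbb Ef(X)+\mathbb E\langle\nabla f(X),X'-X\rangle\le\frac D2+\sqrt{2D\log(1/\delta)}\le\lambda,$$
a contradiction.

Thus, with probability at least $1-2\delta$, the conditional density of the data is at most $e^\lambda\varphi(y-x)$ at $y$. The same holds with $x'$ in place of $x$. The replica triple itself is therefore a $(1,e^\lambda,4\delta)$-path, and Theorem 1 proves (i).

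**Part (ii).** The process $Y_s$ has the law of $s\,x(u)$ plus an independent Brownian motion. This is the observation process of stochastic localization [23]. In particular, $Y_s/\sqrt s$ is a data vector at noise level $\sigma/\sqrt s$.

Let $J$ be the average of the $B$ pair laws from part (i), one for each stage, and let $\Lambda=Be^\lambda$. Then (4) holds at every stage with the same $J$. The partition chosen for the last stage is fine enough for all earlier stages. The generator in Appendix A depends only on $\mu$, $J$, $\delta$ and the partition, so one generator and one step size satisfy (A.6) at every stage.

Put $s_0=0$. Let $\mu_j$ be the true posterior and $\pi_j$ the latent posterior given $Y_{s_j}$. Let $\tau_j(i)$ be the TV distance from $\pi_j$ after stage $j$, when that stage starts from $\gamma$ conditioned on label $i$. We regard $\tau_j$ as a function on both spaces through the labels. The label laws of $\mu_j$ and $\pi_j$ are within $C\delta$ in expected TV. Hence (A.6) gives
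$$\mathbb E\int\tau_j\,d\mu_j\le C\delta. \tag{B.1}$$

Given the process up to time $s_{j-1}$, draw $u'\sim\mu_{j-1}$, independently of $u$ and of the future. Let $q(v)$ be the density of the increment $Y_{s_j}-Y_{s_{j-1}}$ under the state $v$. Then
$$\frac{d\mu_{j-1}}{d\mu_j}(u')=\frac{\int q\,d\mu_{j-1}}{q(u)}\cdot\frac{q(u)}{q(u')}.$$
The first factor has mean 1. Given $(u,u')$, the second has mean $\exp\big((s_j-s_{j-1})|x(u)-x(u')|^2\big)$.

This exponent is at most 1 with probability at least $1-2\delta$. For $j=1$ this follows from $s_1=R^{-2}$. For $j\ge2$, condition (2) gives $s_{j-1}|x(u)-x(u')|^2\le4(d+1)$ with that probability.

By Markov's inequality, the ratio exceeds $e/\eta^2$ with probability at most $2\delta+2\eta$. Taking $\eta=\delta^{1/3}$ and using (B.1), we obtain
$$\mathbb E\int\tau_j\,d\pi_{j-1}\le C\delta+\mathbb E\int\tau_j\,d\mu_{j-1}\le C\delta^{1/3}.$$
This bounds the expected error of stage $j$ when it starts from $\pi_{j-1}$. Markov kernels contract TV, so the total error is at most the sum over the $B$ stages. Comparing the label laws of $\pi_B$ and $\mu_B=\mu^y$ proves (ii). ∎

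## Appendix C. Proof of Theorem 3

**Two general observations.** As in Appendix A, the generated run has $Z_0\sim\gamma$ and $y=x(G(Z_0))+\xi$. Every $(Z_t,y)$ in this run has the same law. The *true run* is that of Definition 2.

(a) Let $G$ be $\varepsilon$-accurate. Couple $Z_0$ with $u\sim\mu$ accordingly, and then couple their two Gaussian data vectors maximally. With probability at least $1-\varepsilon$, the data vectors agree and $\rho(G(Z_0),u)<1$. In particular, the two data laws are within $\varepsilon$ in TV, and so are the two runs.

(b) For a blind chain in the generated run, reversibility and Definition 1 give, off the diagonal,
$$\mathbb P(Z_t\in dz,\,Z_{t+1}\in dz',\,y\in dy)\le\gamma(dz')\,Q(z',dz)\,\varphi\big(y-x(G(z'))\big)\,dy. \tag{C.1}$$
The same bound holds with $z$ and $z'$ interchanged on the right.

**The prior.** Put $m=d^4$, $N=\lfloor e^d\rfloor$ and $k=\lfloor d^3/4\rfloor$. There are $x_1,\dots,x_N\in\{\pm\sqrt{d/m}\}^m$ such that
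$$|\langle x_i,x_j\rangle|\le1\quad(i\ne j),\qquad\Big|\sum_{i\in\mathcal K}x_i\Big|^2\le4kd\quad(|\mathcal K|=k). \tag{C.2}$$
To see this, choose all signs independently. By Hoeffding's inequality, the first property fails with probability at most $2N^2e^{-d^2/2}$. For the second, each coordinate $X$ of the sum is sub-Gaussian with variance parameter $s=kd/m$, so $\mathbb Ee^{X^2/(4s)}\le\sqrt2$. The failure probability is therefore at most $N^k2^{m/2}e^{-m}\le e^{-m/4}$.

Let $\mu$ be uniform on these points, and write $\varphi_i=\varphi(\cdot-x_i)$. When $u=x_i$, the variable $\log(\varphi_i(y)/\varphi(y))$ has law $\mathcal N(d/2,d)$. Splitting at $3d/4$ and using (1), we find
$$\mathbb P(u=u')\le e^{-d/32}+e^{3d/4}\sum_i\int\frac{\varphi_i\,\varphi}{N^2p}\,dy=e^{-d/32}+\frac{e^{3d/4}}N. \tag{C.3}$$
By (C.2),
$$V=d-2\langle u,\bar x\rangle+|\bar x|^2\le d+3+d\,\mathbb P(u=u'\mid y).$$
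Together with (C.3), this proves the stated bound on $V$.

**Few points are correlated with a short vector.** For $v\in\mathbb R^m$, put
$$\mathcal L(v)=\{i:\langle v,x_i\rangle\ge2\sqrt d\}.$$
If $|\mathcal L(v)|\ge k$, then (C.2) gives $2k\sqrt d\le2|v|\sqrt{kd}$. Therefore
$$|v|^2<k\quad\Longrightarrow\quad|\mathcal L(v)|<k. \tag{C.4}$$

Call $y$ *typical* if $|y|^2\le m+k/2$. The true data are typical with probability $1-o(1)$. In contrast, if $|v|^2\ge k$, then
$$\mathbb P(v+\xi\text{ is typical})\le\mathbb P\big(|\xi|^2\le m-\tfrac k4\big)+\mathbb P\big(\langle v,\xi\rangle\le-\tfrac{|v|^2}8\big)\le e^{-k^2/(64m)}+e^{-k/128}\le e^{-d}. \tag{C.5}$$

**The exit probability.** Work in the generated run, and write $v_t=G(Z_t)$. Let $\mathcal E_t$ be the event that $y$ is typical and that some $i\in\mathcal L(v_t)\setminus\mathcal L(v_{t+1})$ satisfies
$$\langle y,x_i\rangle\ge d-3\sqrt d. \tag{C.6}$$
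By (C.5), the part of $\mathcal E_t$ with $|v_t|^2\ge k$ has probability at most $e^{-d}$. On the remaining part, (C.4) leaves fewer than $k$ candidate indices.

In case (i), use (C.1). Under the measure on its right side, $y\sim\mathcal N(G(z'),I)$ given $(z,z')$. Each candidate has $\langle G(z'),x_i\rangle<2\sqrt d$. So (C.6) has probability at most $e^{-(\sqrt d-5)^2/2}$.

In case (ii), intersect $\mathcal E_t$ with $\{|v_{t+1}-v_t|\le a\}$. Each candidate then lies in $\mathcal L(v_t)$ and has $\langle v_t,x_i\rangle<(2+a)\sqrt d$. Since $y\sim\mathcal N(v_t,I)$ given $Z_t$, condition (C.6) has probability at most $e^{-(\sqrt d-5-a)^2/2}$ for each such index.

Taking $a=0$ in case (i), we have in both cases
$$\mathbb P(\mathcal E_t)\le d^3e^{-(\sqrt d-5-a)^2/2}.$$
In the stated range of $T$, the union of these events has probability at most $1/d$.

**Conclusion.** By observation (a), with probability at least $0.88$ in the generated run, $y$ is typical and some $i$ satisfies both (C.6) and $|v_0-x_i|<1$. This index lies in $\mathcal L(v_0)$. If no $\mathcal E_t$ occurs, and in case (ii) the step bound holds, it still lies in $\mathcal L(v_T)$.

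Passing to the true run costs $1/10$, and the step bound costs another $1/10$. Hence the event
$$\mathcal S=\{\text{some }i\text{ has }|v_0-x_i|<1\text{ and }\langle v_T,x_i\rangle\ge2\sqrt d\}$$
has probability at least $0.68-1/d$ in the true run.

Couple this run with a replica triple having the same data. Suppose that $\mathcal S$ occurs and that the transport cost is less than 1. Then $u=x_i$, because distinct points are at distance at least $\sqrt{2d-2}$. Also $u'=x_i$, since otherwise $\langle v_T,x_i\rangle\le1+\sqrt d$. By (C.3),
$$\operatorname{err}(T)\ge\mathbb P(\mathcal S)-\mathbb P(u=u')\ge\tfrac12$$
for large $d$. ∎

## Appendix D. Proof of Theorem 4

Write $m=N_y$. All probabilities include the randomness of $A$. Since $\mathbb E|Av|\le\sqrt m\,|v|$, the coupling in observation (a) makes the data agree and gives $|G(Z_0)-u|<1$, with probability at least $19/20$.

The open unit balls around the points $b\in\{\pm1\}^n$ are disjoint. Call $b$ *consistent* if $|y-Ab/\sigma|^2\le20m$. The true state is consistent with probability at least $19/20$.

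Consider a step of the generated run in which the output leaves the ball of a consistent $b$, and apply (C.1). Under the measure on the right side, $(z,z')$ is independent of $A$. The point $b$ is determined by $z$, and $|G(z')-b|\ge1$. Therefore
$$y-Ab/\sigma=A(G(z')-b)/\sigma+\xi$$
is a centered isotropic Gaussian with variance at least $\sigma^{-2}$ per coordinate. A ball of radius $t$ in $\mathbb R^m$ has volume at most $(2\pi et^2/m)^{m/2}$. So such a step has probability at most $(20e\sigma^2)^{m/2}\le(8\sigma)^m$.

It follows that, in the true run, $G(Z_0)$ and $G(Z_T)$ lie in the same ball with probability at least $17/20-T(8\sigma)^m\ge3/5$.

Next, $\mathbb E|y|^2\le2mn/\sigma^2$, and (1) gives $\mathbb P(u=u',\,y\in dy)\le2^{-n}(2\pi)^{-m/2}dy$. Splitting at $|y|^2=40mn/\sigma^2$ yields
$$\mathbb P(u=u')\le\tfrac1{20}+2^{-n}(11\sqrt n/\sigma)^m\le\tfrac1{10}.$$
If both outputs lie in one ball and $u\ne u'$, the transport cost is 1. Hence $\mathbb E_A\operatorname{err}(T)\ge\frac35-\frac1{10}=\frac12$. ∎

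## Appendix E. Proof of Theorem 5

Let $\mu_0$ be uniform on $\{\pm1\}^n$, with data density $p_0$ and replica law $\mathbb P_0$. By the central limit theorem, $\alpha=\mu_0(S)\ge c$. By (1), the replica law of $\mu$ satisfies
$$\frac{d\mathbb P}{d\mathbb P_0}=\frac{\mathbf 1_S(u)\,\mathbf 1_S(u')}{\alpha^2}\,\frac{p_0(y)}{p(y)}. \tag{E.1}$$

**Part (i).** Since $p\le p_0/\alpha$, the ratio (E.1) is at least 1 on $S\times S$. Under $\mathbb P_0$, the pairs $(u_l,u_l')$ are independent and identically distributed, with a fixed correlation in $(0,1)$. The bivariate central limit theorem shows that the coordinate sums of $u$ and $u'$ have opposite signs with $\mathbb P$-probability at least some $c_0>0$.

Two points $v,v'\in S$ whose sums have opposite signs satisfy $|v-v'|^2\ge4\sqrt n$. Hence
$$\int\min\{\varphi(y-v),\varphi(y-v')\}\,dy\le e^{-|v-v'|^2/8}\le e^{-\sqrt n/2}.$$
The two versions of (C.1) bound the law of a move by
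$$\big(\gamma(dz)Q(z,dz')+\gamma(dz')Q(z',dz)\big)\min\{\varphi(y-G(z)),\varphi(y-G(z'))\}\,dy .$$
So the sign changes with probability at most $2e^{-\sqrt n/2}$ in each step of the generated run. By observation (a),
$$\operatorname{err}(T)\ge c_0-\varepsilon_0-2Te^{-\sqrt n/2}.$$
Taking $\varepsilon_0=c_0/4$ proves (i).

**Part (ii).** For a replica triple, put $U_j=(u_1',\dots,u_j',u_{j+1},\dots,u_n)$. Let
$$\mathcal G=\{p(y)\ge\delta p_0(y),\ \max\nolimits_l|y_l|\le t\},\qquad t=1+\sqrt{2\log(2n/\delta)}.$$
Then $\mathbb P(\mathcal G)\ge1-2\delta$, and the ratio (E.1) is at most $1/(\alpha^2\delta)$ on $\mathcal G$.

Under $\mathbb P_0$ the posterior is a product measure, so $(U_{j-1},y)$ has law $\mu_0(du)\varphi(y-u)\,dy$. The points $U_{j-1}$ and $U_j$ differ in at most one coordinate. On $\mathcal G$, their likelihoods therefore differ by a factor of at most $e^{2t}$.

Let $J$ be the law of the pair formed by drawing a point from $\mu_0$ and resampling one uniformly chosen coordinate. Then $J(u,u')\ge\mu_0(u)/(2n)$ whenever $u$ and $u'$ differ in at most one coordinate. So (4) holds with
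$$\Lambda=\frac{2ne^{2t}}{\alpha^2\delta}\le(n/\delta)^C.$$
We have constructed an $(n,\Lambda,2\delta)$-path in $E=\{\pm1\}^n$, and Theorem 1 proves (ii). ∎
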